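# Learning Regulatory Networks with Hidden Feedback from Steady-State Perturbations and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete models of biological regulation contain feedback loops, and most of their variables are never measured. We ask whether the steady state behavior of such a model can be learned when all its regulation functions and its wiring are unknown. The learner may clamp any set of variables and test, without noise, which steady state values of the measured variables are possible. It is also shown counterexamples to its predictions. Each of the $n$ variables has at most a constant number $d$ of regulators.

Our main result concerns Boolean networks in which only one phenotype is measured and no perturbation makes it bistable. Given a feedback set of size $\tau$, we learn to predict the phenotype under every perturbation that has a steady state. The numbers of experiments and counterexamples are polynomial in $n$, with degree independent of $\tau$, and the time is $n^{O(\tau+d)}$. If the feedback set is not given, all three costs are $n^{O(\tau+d)}$. Previously, efficient learning of arbitrary bounded-indegree logic from a single output required an acyclic network or time-resolved interventions.

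If one-way functions exist, the hypotheses cannot be dropped. Polynomial time learning is impossible with three states and $\tau=1$, with a bistable Boolean phenotype and $\tau=3$, and for the existence of a steady state with $\tau=2$. These obstacles disappear when the feedback is measured. For any constant number of states, a prior model with $t$ wrong functions can be corrected using $O(t^2\log^2 n)$ experiments and counterexamples, provided that the measured variables meet every cycle in the union of the prior and true graphs.

## 1 Introduction

Knowledge of a regulatory system usually grows by refinement. A model is assembled from the literature, some prediction fails, and further experiments locate the fault. Gat-Viks, Tanay and Shamir [10] formalized this process for discrete networks with feedback loops and unobserved variables. They compute steady states by enumerating the states of a feedback set. They also study how to fit one regulation function, with fixed regulators, to a fixed data set. They prove that this is NP-hard and give a 1/2-approximation for a maximization variant. Learning several functions together and revising the wiring are left open. Behind both problems is a basic question: can refinement be made to converge efficiently when the network has feedback and only a phenotype, such as growth, is visible?

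The closest earlier work is that of Angluin, Aspnes, Chen and Wu [5]. Their learner clamps wires of a circuit and sees only the output. With counterexamples, it learns acyclic Boolean circuits of constant fan-in in polynomial time. Without counterexamples the problem is NP-hard. They also learn cyclic circuits, but in a synchronous model where interventions can vary from one time step to the next. Later work treats acyclic circuits with larger alphabets [4] or random gates [3], and cyclic networks with a special cascade logic [6]. Akutsu et al. [1] study perturbations of Boolean networks whose variables are all observed. To our knowledge, no efficient learner was known for the steady states of general networks with hidden feedback.

The acyclic method clamps variables to their predicted states, in topological order, until the output changes. The last variable clamped is then at fault. Feedback breaks this argument in two ways. A clamp can create a new steady state. It can also cut the path through which an error would have reached the output.

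We work with experiments chosen by the learner, as in [5], and with bounded indegree. We obtain three results.

- **Hidden feedback is learnable in Boolean networks** (Theorem 5, Corollary 6). Suppose that no perturbation makes the phenotype bistable and that the feedback set has bounded size. Then the phenotype of every perturbation with a steady state can be learned in polynomial time, with all functions and arcs unknown. The theorem also allows several measured variables, and multistability in loops that pass through them.
- **Measured feedback makes refinement cheap** (Theorem 8). Suppose that the measured variables meet every cycle of the prior and true graphs taken together. Then, for any constant number of states, the number of experiments is polynomial in the number of errors and in $\log n$.
- **The hypotheses of the first result are needed** (Theorem 9, Proposition 10), under cryptographic assumptions. In particular, with three states, the number used in [10], one unmeasured variable can turn a learnable network into an unlearnable one.

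The first result is the main one. Its proof clamps each loop variable in both ways. If the two predictions agree, the phenotype is known. Otherwise the phenotype reveals the state of that variable. This leaves only two joint states for the feedback set, and we evaluate them side by side. When the learner's tentative rules conflict at some variable, we clamp it to a state that has been proposed in both evaluations. Either the clamp is harmless or it exposes a rule to be demoted.

Several ingredients are borrowed. Demotion through levels is the standard online method for decision lists [8]. Fault location by intervention comes from [5] and from algorithmic debugging [16]. Theorem 8 combines it with the halving algorithm [15] and with separate learners for separate gates, as in [4]. Measuring cost by the distance from a prior model is the approach of theory revision [12]. Feedback sets appear as sufficient sets of measurements in [9]. Our lower bounds make queries useless in the spirit of [7], using the idea of tamper detection [14].

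Sections 2 and 3 define models and the learning problem. Section 4 gives the Boolean predictor, and Section 5 shows how to train it. Section 6 treats measured feedback. Section 7 states the lower bounds, which are proved in the appendix.

## 2 The model

We use the models of [10]. A *model* $M$ has a set $U$ of $n$ variables with states in $S=\{0,\dots,k-1\}$. The *stimulators* $U_I\subseteq U$ are set by the experimenter. Every other variable $v$ has a set $N(v)$ of at most $d$ *regulators* and a *regulation function* $f_v:S^{N(v)}\to S$. The set $N(v)$ may be empty and may contain $v$. The *model graph* $G_M$ has an arc $u\to v$ for each $u\in N(v)$. We treat $k$ and $d\ge1$ as constants, and call $M$ *Boolean* if $k=2$.

A *model state* is a map $s:U\to S$. We write $f_v(s)$ for $f_v(s|_{N(v)})$, and say that $s$ *satisfies* $v$ if $s(v)=f_v(s)$. A *perturbation* $p$ assigns states to all stimulators and to any set of other variables. These variables are *clamped*, and the rest are *free*. A *$p$-mode*, or steady state, is a model state that extends $p$ and satisfies every free variable. There may be no $p$-mode, one, or many.

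A nonempty set $O\subseteq U\setminus U_I$ is *measured*. The variables in $V=U\setminus(U_I\cup O)$ are *hidden*: they can be clamped but never read. A *hidden feedback set* is a set $F\subseteq V$ that meets every cycle of $G_M[V]$.

The extreme case is a single phenotype. We represent it by $O=\{o\}$, where the *reporter* $o$ regulates nothing. If the phenotype variable has regulatees, we add a reporter that copies it.

## 3 Experimental conditions and counterexamples

A *condition* is a pair $c=(p,a)$, where $p$ is a perturbation and $a\in S^O$ agrees with $p$ on the clamped measured variables. It is *feasible* if some $p$-mode extends $a$. An *experiment* tells the learner whether a condition of its choice is feasible. When the steady state is unique, this amounts to reading the measured variables. In general it assumes that replicates reveal every possible steady state profile.

A *hidden mode* of $c$ is a model state that extends $p$ and $a$ and satisfies every free hidden variable. Its *value* is 1 if it also satisfies every free measured variable, and 0 otherwise. Thus $c$ is feasible exactly when it has a hidden mode of value 1. We call $c$ *solvable* if it has a hidden mode. We call $M$ *unambiguous* if no condition has hidden modes of both values.

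Two cases explain these terms.

- With a single reporter, $(p,a)$ is solvable exactly when $p$ has a mode. The model is unambiguous exactly when no perturbation has two modes with different phenotypes. This allows negative loops that destroy all steady states, and multistability that does not reach the phenotype.
- If $G_M[V]$ is acyclic, every condition has exactly one hidden mode. The model is then unambiguous, however many modes its measured loops create.

In an unambiguous model, let $\Phi(c)\in\{0,1\}$ be the common value of the hidden modes of $c$, and put $\Phi(c)=\bot$ if there are none. Two experiments determine $\Phi(c)$. Indeed, $\Phi(c)=1$ if and only if $c$ is feasible, and $\Phi(c)\ne\bot$ if and only if $(p\cup a,a)$ is feasible.

For a free hidden variable $u$, let $c[u=b]$ be $c$ with $u$ clamped to $b$. The following is immediate from the definitions.

**Claim 1** *A hidden mode $s$ of $c$ is a hidden mode of $c[u=s(u)]$, with the same value. In an unambiguous model, therefore, $\Phi(c[u=s(u)])=\Phi(c)$.*

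A *predictor* is a program that guesses whether a condition is feasible, without making experiments. A *counterexample* is a solvable condition on which it is wrong.

**Problem 1 The refinement problem.** *The learner knows $U,U_I,O,k,d$ and maintains a predictor. While a counterexample exists, an adversary supplies one. The learner may then make experiments and change its predictor. The goal is to bound the number of counterexamples, the number of experiments and the time.*

An adversary is not needed in practice. By a standard argument [2], testing the predictor on random conditions turns a bound of $K$ counterexamples into a bound of $O((K/\varepsilon)\log(K/\delta))$ samples. This gives error at most $\varepsilon$ with probability $1-\delta$, under any distribution on solvable conditions.

## 4 Prediction with hidden feedback

In this section and the next, $M$ is Boolean and unambiguous. The learner is given a hidden feedback set $F$ of size $\tau$, and knows nothing else about the graph. Let $W=V\setminus F$.

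The learner stores two kinds of tentative statements.

A *rule* for $u\in W$ is a tuple $(u,N,\beta_0,\beta_1,b_0,b_1)$, where $N\subseteq U$, $|N|\le d$, $\beta_y\in\{0,1\}^N$ and $b_y\in\{0,1\}$. It is *correct* if $N=N(u)$ and $b_y=f_u(\beta_y)$ for $y=0,1$. Every rule has a *level*, initially 1.

A *check* for $v\in F\cup O$ is a tuple $(v,N,\beta,b)$, where $N\subseteq U$, $|N|\le d$, $\beta\in\{0,1\}^N$ and $b\in\{0,1\}$. It is *correct* if $N=N(v)$ and $b=f_v(\beta)$. Initially every check is *live*.

There are $O(n^{d+1})$ rules and checks. The predictor keeps two model states $x^0$ and $x^1$. The state $x^y$ is its guess for the hidden mode in *scenario* $y$, that is, in case $\Phi(c)=y$. A rule is *applicable* if

- its level is at most $n$ and its variable $u$ is free,
- $x^0$ extends $\beta_0$ and $x^1$ extends $\beta_1$, and
- $(x^0(u),x^1(u))\ne(b_0,b_1)$.

To *fire* the rule is to set $x^0(u)=b_0$ and $x^1(u)=b_1$. We then say that it has *proposed* $b_y$ for $u$ in scenario $y$. The states and proposals are local to each call, and all ties are broken in a fixed way.

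**Prediction Algorithm** $P(c)$, for $c=(p,a)$

1. For every free $w\in F$ and $b\in\{0,1\}$, compute $P(c[w=b])$. If $P(c[w=0])=P(c[w=1])$ for some $w$, return this value.
2. For $y=0,1$, let $x^y$ extend $p$ and $a$ as follows. Each free $w\in F$ gets the unique $b$ with $P(c[w=b])=y$. Each free variable of $W$ gets 0.
3. While some rule is applicable:
   - Fire an applicable rule of smallest level, and let $u$ be its variable.
   - If some state $b$ has now been proposed for $u$ in both scenarios, return $P(c[u=b])$.
4. A live check $(v,N,\beta,b)$ *fails* if $v$ is free, $x^1$ extends $\beta$, and $x^1(v)\ne b$. Return 0 if some live check fails, and 1 otherwise.

**Lemma 2** *The Prediction Algorithm runs in time $n^{O(\tau+d)}$, whatever the levels and live checks are.*

**Proof:** A firing with $b_0=b_1$ ends step 3. Suppose that the first firing at $u$ sets the pair $(b,1-b)$. A second firing at $u$ must set a different pair. This pair either has equal entries or is $(1-b,b)$, and in both cases step 3 ends. So a call fires at most $|W|+1\le n$ rules. Apart from recursion, it takes $O(n^{d+2})$ time.

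Let $T(r)$ bound the time when $r$ variables of $F$ are free. The calls made from step 3 form a chain of at most $n$ conditions, since each clamps another variable of $W$. Each member of the chain makes $2r$ calls in step 1. Hence $T(0)=O(n^{d+3})$ and $T(r)\le 2rn\,T(r-1)+O(n^{d+3})$. Since $r\le\tau\le n$, the bound follows. ■

## 5 Learning the predictor

For the analysis, fix a topological order $u_1,\dots,u_m$ of $G_M[W]$. The learner does not know this order, but will maintain the following invariant.

> **(I)** Every correct check is live, and every correct rule for $u_i$ has level at most $i$.

It holds initially.

Consider a call $P(c)$ that reaches step 2. Let $h^y$ be the model state that satisfies all free variables of $W$ and agrees with $x^y$ on all other variables. It exists and is unique because $G_M[W]$ is acyclic. It does not change during the call, since step 3 alters only free variables of $W$. The learner cannot compute $h^y$, but we can compare its guesses with it.

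**Lemma 3** *Assume (I).*

*(a) If the call reaches step 4, then $x^0=h^0$ and $x^1=h^1$.*

*(b) If a correct rule for $u_i$ fires and proposes, in some scenario $y$, a state other than $h^y(u_i)$, then its level is less than $i$.*

**Proof:** Consider a moment in step 3 at which $(x^0,x^1)\ne(h^0,h^1)$. Let $u_j$ be the first variable at which the two pairs differ. It is free. Each of its regulators lies outside $W$ or precedes it, so $x^y$ and $h^y$ agree on $N(u_j)$ for both $y$. Take the correct rule for $u_j$ with $\beta_y=h^y|_{N(u_j)}$. It has $b_y=h^y(u_j)$, and its level is at most $j\le n$ by (I). It is therefore applicable. This proves (a).

For (b), consider the moment just before the firing. The rule is correct and applicable, so it proposes $f_{u_i}(x^y)$. This differs from $h^y(u_i)=f_{u_i}(h^y)$. Hence $x^y$ and $h^y$ differ on a regulator of $u_i$, which must be an earlier variable of $W$. The index $j$ above thus satisfies $j<i$, and some applicable rule has level at most $j$. The fired rule has smallest level, so its level is less than $i$. ■

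A counterexample is handled by following it down the recursion to a call whose own recursive calls are all acceptable.

**Refinement Algorithm**, for a counterexample $c$

- Find $\Phi$ by experiment for each condition on which $P(c)$ makes a direct recursive call. If one of them is a counterexample, replace $c$ by it and repeat.
- Let $y=\Phi(c)$.
  - If $P(c)$ returned $P(c[u=b])$ in step 3, raise by one the level of a rule that proposed $b$ for $u$ in scenario $y$.
  - If $P(c)$ returned 0 in step 4, delete a check that failed.

**Lemma 4** *Assume (I). The Refinement Algorithm makes $O((\tau+1)n)$ experiments, performs one of its two updates, and preserves (I).*

**Proof:** A call makes at most $2\tau+1$ direct recursive calls. Each replacement of $c$ clamps one more variable. This gives the bound on experiments.

Now let $c$ be the final condition, let $y=\Phi(c)\in\{0,1\}$, and let $s$ be a hidden mode of $c$. Then $P(c)=1-y$, and no direct recursive call is on a counterexample.

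For each free $w\in F$, Claim 1 gives $\Phi(c[w=s(w)])=y$, and hence $P(c[w=s(w)])=y$. Had step 1 returned, it would have returned $y$. So the call reaches step 2, where it sets $x^y(w)=s(w)$ for every free $w\in F$. Since $s$ satisfies the free variables of $W$, we conclude that
$$s=h^y.$$

Suppose that the call returns $P(c[u=b])$ in step 3. If $s(u)=b$, then $\Phi(c[u=b])=y$ by Claim 1. The recursive call would then return $y$, a contradiction. Hence $b\ne s(u)=h^y(u)$. The state $b$ was proposed for $u$ in both scenarios, so the update can be made. If the chosen rule is correct and $u=u_i$, its level is less than $i$ by Lemma 3(b). Raising it preserves (I).

Otherwise the call reaches step 4, and $x^1=h^1$ by Lemma 3(a). Suppose that it returns 1. All correct checks are live and none fails, so $h^1$ satisfies every free variable of $F\cup O$. It also satisfies those of $W$. Then $c$ is feasible, contradicting $P(c)\ne\Phi(c)$.

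So the call returns 0, and $y=1$. Now $x^1=h^1=s$ is a hidden mode of value 1, and satisfies every free variable. No correct check can fail on it. Deleting a failed check therefore preserves (I). ■

A rule can fire only while its level is at most $n$, so it is raised at most $n$ times. A check is deleted at most once. Together with Lemmas 2 and 4, this proves our main result.

**Theorem 5** *Let $M$ be an unambiguous Boolean model with $n$ variables and constant indegree bound $d$, whose regulation functions and graph are unknown. Given a hidden feedback set of size $\tau$, a deterministic learner solves the refinement problem with*

- *$O(n^{d+2})$ counterexamples,*
- *$O((\tau+1)n)$ experiments per counterexample, and*
- *$n^{O(\tau+d)}$ time in total, and for each later prediction.*

*In particular, if a single phenotype is measured and no perturbation makes it bistable, the learner comes to predict it under every perturbation that has a steady state.*

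**Corollary 6** *If only an upper bound $\tau$ on the size of some hidden feedback set is given, the same task can be done with $n^{O(\tau+d)}$ counterexamples, experiments and time.*

**Proof:** Both algorithms can be run with any $F\subseteq V$, and Lemma 2 does not use acyclicity. Try the $O(n^\tau)$ sets of size at most $\tau$ in turn. Abandon a set when the Refinement Algorithm has no update to perform. Each set allows only $O(n^{d+2})$ updates. By Lemma 4, a true hidden feedback set is never abandoned. ■

The Boolean assumption matters in step 3. Two conflicting proposals for a Boolean variable cover its whole state space, so they include whatever the other scenario needs. With three states, one scenario may hesitate between 0 and 1 while the other needs 2. Section 7 shows that this obstacle is real.

## 6 Refining a prior model when feedback is measured

We now allow any constant $k$. The learner starts from a prior model $M_0$ on the same variables, with regulator sets $N_0(v)$ of size at most $d$. A variable is *wrong* if its regulator set or function differs between $M_0$ and $M$. There are $t$ wrong variables. The learner knows neither $t$ nor which they are. We assume that

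> **(A)** every cycle of $G_M\cup G_{M_0}$ contains a measured variable.

Every condition is then solvable, so the goal is to predict all of them.

Here the predictor will itself be a model $H$, with regulator sets $R(v)$, functions $H_v$, and $G_H[V]$ acyclic. The sets $R(v)$ may be large. We say that a model state $h$ *refutes* $H_v$ if $N(v)\not\subseteq R(v)$ or $f_v(h)\ne H_v(h)$.

**Lemma 7** *Given a counterexample to $H$, at most $\lceil\log_2 n\rceil+1$ experiments suffice to find a variable $v$ and a model state $h$ that refutes $H_v$.*

**Proof:** Let $h$ be the unique hidden mode in $H$ of the counterexample $c$. List the free hidden variables in a topological order of $G_H[V]$, followed by the free measured variables. Call the list $v_1,\dots,v_m$. Let $c_i$ be $c$ with $v_1,\dots,v_i$ clamped according to $h$.

Any hidden mode $s$ of $c_{i-1}$ or $c_i$ in $M$ agrees with $h$ on $R(v_i)$. For hidden $v_i$ this follows from the order. For measured $v_i$ all hidden variables are clamped, so $s=h$. It therefore suffices to find an $i$ for which such an $s$ has $f_{v_i}(s)\ne H_{v_i}(h)$.

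Suppose that $H$ predicts feasibility. Then $c_0$ is infeasible, while $c_m$ is feasible because everything is clamped. Binary search finds $i$ with $c_{i-1}$ infeasible and $c_i$ feasible. A mode $s$ witnessing $c_i$ cannot satisfy $v_i$. Thus $f_{v_i}(s)\ne s(v_i)=h(v_i)=H_{v_i}(h)$.

Suppose that $H$ predicts infeasibility, so $c_0$ is feasible. Test the condition $c_j$ in which all hidden variables have just been clamped. If it is feasible, $h$ satisfies every free measured variable in $M$. It violates one of them in $H$, and so refutes the function of that variable.

Otherwise binary search finds $i\le j$ with $c_{i-1}$ feasible and $c_i$ infeasible. By Claim 1, a mode $s$ witnessing $c_{i-1}$ has $s(v_i)\ne h(v_i)$. Thus $f_{v_i}(s)\ne H_{v_i}(h)$. ■

The learner keeps a set $X$ of variables known to be wrong, initially empty. Each $v\in X$ has a list of *candidates* $(N,g)$, where $|N|\le d$ and $g:S^N\to S$. Each hidden $v\in X$ also has a stored integer $\lambda(v)$. For hidden $v\notin X$, define $\lambda(v)$ recursively as the maximum of $\lambda$ over $N_0(v)\cap V$, or 0 if that set is empty.

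Outside $X$, the model $H$ uses the prior regulators and functions. For measured $v\in X$ put $R(v)=U$. For hidden $v\in X$ put
$$R(v)=(U\setminus V)\cup\{u\in V:\lambda(u)<\lambda(v)\}.$$
A candidate on the list of $v$ is *eligible* if $N\subseteq R(v)$. The function $H_v$ is the plurality vote of the eligible candidates.

Along arcs of $G_H[V]$, the number $\lambda$ never decreases, and it increases on arcs entering $X$. A cycle would therefore avoid $X$ and lie in $G_{M_0}[V]$, contrary to (A).

**Model Revision Algorithm**, for a counterexample $c$

- Find $v$ and $h$ by Lemma 7.
- If $v\in X$, delete its eligible candidates whose value on $h$ is $H_v(h)$.
- Otherwise add $v$ to $X$, with all $O(n^d)$ candidates. If $v$ is hidden, store its previous $\lambda(v)$ plus one.
- While some hidden $u\in X$ has no eligible candidate, increase $\lambda(u)$ by one.

**Theorem 8** *Let $k,d$ be constants, and let $M$ and $M_0$ satisfy (A) and differ at $t$ variables. The Model Revision Algorithm solves the refinement problem in polynomial time, with $O(t^2\log n)$ counterexamples and $O(t^2\log^2 n)$ experiments. It changes only wrong variables.*

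**Proof:** A prior function can be refuted only at a wrong variable, so $|X|\le t$. The true candidate of $v$ is never deleted. Indeed, if it is eligible then $N(v)\subseteq R(v)$, and refutation means $f_v(h)\ne H_v(h)$. For a measured variable it is always eligible.

For $v\in V$, let $\lambda^*(v)\le t$ be the largest number of wrong variables on a path of $(G_M\cup G_{M_0})[V]$ ending at $v$. This graph is acyclic. So $\lambda^*$ never decreases along its arcs, and it increases on arcs entering a wrong variable.

We claim that $\lambda\le\lambda^*$ at all times. If this holds on $X\cap V$, it follows on the rest of $V$ from the recursive definition. When $v$ enters $X$ it is wrong, so its previous $\lambda(v)$ is at most $\lambda^*(v)-1$. Later, $\lambda(v)$ is increased only when the true candidate is ineligible. Then some hidden $u\in N(v)$ satisfies
$$\lambda(v)\le\lambda(u)\le\lambda^*(u)\le\lambda^*(v)-1.$$
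This proves the claim. It also shows that the last loop terminates.

No $\lambda$ ever decreases. Hence, while $\lambda(v)$ stays fixed, the set of eligible candidates of $v$ can only shrink. Each refutation at $v$ removes at least a $1/k$ fraction of them. There are thus $O(\log n)$ refutations for each of the at most $t$ values of $\lambda(v)$, and $O(\log n)$ in all for a measured variable. Summing over $X$ and applying Lemma 7 gives the bounds. ■

With no prior knowledge, take all functions of $M_0$ to be constant. Then (A) says only that $O$ is a feedback set of $G_M$. Every such model is learned with $O(n^2\log^2 n)$ experiments and counterexamples.

## 7 Limits of learning

We now show that Theorem 5 fails if any of three restrictions is removed. The lower bounds hold for a weak goal. The learner is given the graph and may make arbitrary experiments. It must then output a polynomial time predictor that is right with probability at least $2/3$ on a uniformly random Boolean stimulation, with nothing else clamped. A polynomial time solution of the refinement problem would achieve this by sampling.

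**Theorem 9** *If one-way functions exist, no probabilistic polynomial time learner achieves this goal in any of the following settings. Each has a single reporter.*

*(a) Predicting the phenotype when $k=3$, $d=3$ and $\tau=1$, even if the model is unambiguous and every perturbation has a mode.*

*(b) Predicting the phenotype when $k=2$, $d=4$ and $\tau=3$, if ambiguity is allowed. This holds even if every test stimulation has a unique mode.*

*(c) Predicting whether a mode exists when $k=2$, $d=4$ and $\tau=2$, even if the model is unambiguous.*

In (a), measuring the one feedback variable makes the same models learnable by Theorem 8.

Exponential dependence on $\tau$ is also to be expected, even after learning is complete.

**Proposition 10** *Let $\pi$ be an injective map on $\ell$-bit strings with a circuit of size $\mathrm{poly}(\ell)$, and let $1\le j\le\ell$. There is an unambiguous Boolean model with a single reporter, $d=5$, $n=\mathrm{poly}(\ell)$ and $\tau=\ell+1$ in which, for every $z$, the stimulation $\pi(z)$ has a unique mode, with phenotype $z_j$.*

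Predictors of circuit size $2^{o(\tau)}n^{O(1)}$ would therefore invert every such $\pi$ by circuits of size $2^{o(\ell)}$. If some such map is exponentially hard to invert, then for fixed $d\ge5$ the dependence on $\tau$ in Theorem 5 is optimal up to a factor of $\log n$ in the exponent.

## 8 Discussion

With bounded indegree and freely chosen experiments, all the regulation functions of a cyclic model can be learned together, without knowing its arcs. If a feedback set is measured, this holds for any constant number of states. If a bounded feedback set is hidden, it holds for unambiguous Boolean models and their solvable conditions. Under the usual cryptographic assumption it fails with three states or with hidden bistability.

The setting is idealized. Experiments are noiseless and may clamp many variables at once. Unambiguity is required under all perturbations. We learn behavior and do not recover the true wiring, which the behavior need not determine. The predictor of Theorem 5 is a recursive program and is not itself a network model. Our results also do not address the fitting of a fixed data set, the problem optimized in [10].

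Two quantitative questions remain. We do not know whether the time in Theorem 5 can be reduced to $2^{O(\tau)}n^{O(d)}$, which would match the dependence on $\tau$ in the mode computation of [10]. Nor do we know whether the factor $t^2$ in Theorem 8 can be made nearly linear.

## References

[1] T. Akutsu, S. Kuhara, O. Maruyama, and S. Miyano. Identification of genetic networks by strategic gene disruptions and gene overexpressions under a Boolean model. *Theoret. Comput. Sci.*, 298:235–251, 2003.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] D. Angluin, J. Aspnes, J. Chen, D. Eisenstat, and L. Reyzin. Learning acyclic probabilistic circuits using test paths. In *Proc. COLT*, 2008.

[4] D. Angluin, J. Aspnes, J. Chen, and L. Reyzin. Learning large-alphabet and analog circuits with value injection queries. *Machine Learning*, 72:113–138, 2008.

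[5] D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. *J. Comput. Syst. Sci.*, 75:60–77, 2009. Preliminary version in *Proc. STOC*, 2006.

[6] D. Angluin, J. Aspnes, and L. Reyzin. Optimally learning social networks with activations and suppressions. *Theoret. Comput. Sci.*, 411:2729–2740, 2010.

[7] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50:336–355, 1995.

[8] A. Blum. On-line algorithms in machine learning. In *Online Algorithms: The State of the Art*, LNCS 1442, 1998.

[9] B. Fiedler, A. Mochizuki, G. Kurosawa, and D. Saito. Dynamics and control at feedback vertex sets. I: Informative and determining nodes in regulatory networks. *J. Dynam. Differential Equations*, 25:563–604, 2013.

[10] I. Gat-Viks, A. Tanay, and R. Shamir. Modeling and analysis of heterogeneous regulation in biological networks. *J. Comput. Biol.*, 11:1034–1049, 2004.

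[11] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *J. ACM*, 33:792–807, 1986.

[12] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156:139–176, 2004.

[13] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28:1364–1396, 1999.

[14] Y. Ishai, M. Prabhakaran, A. Sahai, and D. Wagner. Private circuits II: Keeping secrets in tamperable circuits. In *Proc. EUROCRYPT*, 2006.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[16] E. Y. Shapiro. *Algorithmic Program Debugging*. MIT Press, 1983.

## 9 Appendix: Proofs of the lower bounds

**Proof of Theorem 9:** If one-way functions exist, there is a polynomial time computable keyed family of functions $C:\{0,1\}^\ell\to\{0,1\}$ that no probabilistic polynomial time oracle algorithm distinguishes from a random function [11, 13]. Fix a fan-in two circuit for it, with gates $1,\dots,m$ in topological order and output gate $m$. The key is stored in constant gates, so the wiring does not depend on it.

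In each part we build a model whose graph is independent of the key and which has two properties:

- On a Boolean stimulation $q$ with no other clamps, the bit to be predicted is $C(q)$.
- Every experiment can be answered in polynomial time with at most one oracle call to $C$.

A learner would then predict $C$ on a fresh random input with probability at least $2/3$. For a random function this probability is at most $1/2+o(1)$, so we would have a distinguisher.

*(a)* The hidden variables are $z,A_1,\dots,A_m,B_1,\dots,B_m$, in this order. An $A$ or $B$ variable is *off* in state 2 and *on* otherwise. Their functions are as follows.

- $A_1$ is on exactly when $z=0$, and $B_1$ is on exactly when $A_m$ is off.
- For $i>1$, $A_i$ is on exactly when $A_{i-1}$ is on, and $B_i$ is on exactly when $B_{i-1}$ is on.
- When on, $A_i$ evaluates gate $i$ on the stimulators and earlier $A$ variables, reading state 2 as 0. The same holds for $B_i$ with the $B$ variables.

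The reporter has function 1 if $B_m$ is on, and 0 otherwise. Finally, $f_z$ depends on $z,A_m,B_m$:

- If $z=0$, then $f_z=0$ when $B_m$ is on or $A_m=0$, and $f_z=1$ otherwise.
- If $z=1$, then $f_z=1$ when $B_m\ne0$, and $f_z=0$ otherwise.
- If $z=2$, then $f_z=0$.

Indegrees are at most 3, and every cycle contains $z$.

Suppose that no hidden variable is clamped, and let $q$ be the stimulation with state 2 read as 0. If $z=0$, then $A_m=C(q)$ and $B_m$ is off, so $z$ is satisfied exactly when $C(q)=0$. If $z=1$, then $B_m=C(q)$, so $z$ is satisfied exactly when $C(q)=1$. The state $z=2$ never satisfies $z$. There is thus exactly one hidden mode, and its phenotype is $C(q)$.

Suppose that some hidden variable is clamped. The last such variable in the order determines whether $B_m$ is on, regardless of the key, the stimulation and all earlier variables. So it determines the phenotype. A hidden mode also exists. This is clear if $z$ is clamped. If $z$ is free, choose $z=0$ when $B_m$ is forced on and $z=1$ when it is forced off, and evaluate the other variables in order. In both cases $z$ is satisfied.

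Hence the model is unambiguous, every perturbation has a mode, and every experiment can be simulated.

*(b) and (c)* The hidden variables are $z,e,g_1,\dots,g_m$, and the reporter copies $z$. Put
$$f_e=e\vee(z\oplus g_m).$$
When $e=0$, the variable $g_i$ evaluates gate $i$. When $e=1$, the $g$ variables form a negative ring: $g_1$ has function $\neg g_m$, and $g_i$ copies $g_{i-1}$ for $i>1$. In (b) put $f_z=z$, and in (c) put $f_z=1$.

Indegrees are at most 4. A hidden feedback set is $\{z,e,g_m\}$ in (b) and $\{e,g_m\}$ in (c).

Let $Z$ be the set of states of $z$ permitted by its clamp or, if it is free, by its own equation. The ring has a solution exactly when one of its variables is clamped. The states that $z$ takes in hidden modes are therefore as follows.

- If $e$ is clamped to 0, all of $Z$, since the $g$ variables can be evaluated in order.
- If $e$ is free or clamped to 1, and some $g_i$ is clamped, all of $Z$, by taking $e=1$.
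- If $e$ is clamped to 1 and no $g_i$ is clamped, none.
- If $e$ and all $g_i$ are free, $Z\cap\{C(q)\}$. Here $e$ must be 0, and it is satisfied exactly when $z=g_m=C(q)$.

This answers every experiment with at most one call to $C$. In (b), a stimulation with no other clamps has a unique mode, with phenotype $C(q)$. In (c), $Z$ is always a singleton, so the model is unambiguous. There, a stimulation with no other clamps has a mode exactly when $C(q)=1$. ■

**Proof of Proposition 10:** Let $q$ denote the stimulation. Introduce hidden variables $z_1,\dots,z_\ell$ with $f_{z_i}=z_i$, a hidden switch $e$, and a reporter that copies $e$.

For $y=0,1$, take a circuit $D_y$ of two-input AND and OR gates, whose inputs are literals of $q$ and $z$, and which tests whether $\pi(z)=q$ and $z_j=y$. Make each gate a hidden variable. Make each input a hidden variable equal to its literal ANDed with $[e=y]$.

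List the variables of $D_y$ as $D_{y,1},D_{y,2},\dots$, and add a chain of hidden monitors with functions
$$\mu_{y,0}=[e=y],\qquad \mu_{y,i}=\mu_{y,i-1}\vee\big([e\ne y]\wedge D_{y,i}\big).$$
Let $\mu_y$ be the last monitor in this chain. When $e=y$, put $f_e=y$ if the output of $D_y$ is 1, $\mu_y=1$ and $\mu_{1-y}=0$. Otherwise put $f_e=1-y$. Indegrees are at most 5, and $\{e,z_1,\dots,z_\ell\}$ meets every cycle.

Suppose that no hidden variable is clamped and $e=y$. Then all variables of $D_{1-y}$ are 0, $\mu_{1-y}=0$ and $\mu_y=1$. So $e$ is satisfied exactly when $\pi(z)=q$ and $z_j=y$. By injectivity, each stimulation in the range of $\pi$ has a unique mode, with the required phenotype.

It remains to prove unambiguity. Suppose that one perturbation has modes $s^0,s^1$ with $s^y(e)=y$. Then $e$ is free, so for each $y$ we have $s^y(\mu_y)=1$ and $s^{1-y}(\mu_y)=0$.

No monitor in chain $y$ is clamped. If the last clamp in that chain were 0, we would have $s^y(\mu_y)=0$. If it were 1, we would have $s^{1-y}(\mu_y)=1$. Consequently $s^{1-y}(\mu_y)$ is the OR of all variables of $D_y$ in $s^{1-y}$. It is 0, so no variable of $D_y$ is clamped to 1.

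Clamps to 0 can only lower the output of a monotone circuit. The output of $D_y$ in $s^y$ is 1, so the string $z$ in $s^y$ satisfies $\pi(z)=q$ and $z_j=y$. This holds for both values of $y$, contradicting injectivity. ■
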